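# A Short Convergence Proof for Reinforcement Learning in Continuous Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with the model-based Reinforcement Learning (RL) algorithm of Munos and Bourgine for controlled diffusions. We prove its almost sure convergence by enclosing the learned values between two functions built from the value function. The proof uses no convergence theorem for the Finite-Difference scheme and needs no rate for the model error. The original argument tacitly assumes that samples are not selected according to their outcome and that the learned transition weights are nonnegative. We make both conditions explicit, and show that the theorem is false if either is dropped.

## 1 Introduction to the control problem

Munos and Bourgine [MB97] study how to learn the optimal control of a diffusion from its trajectories. The *state* $x(t)\in\mathbb R^d$ obeys

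$$dx=f(x(t),u(t))\,dt+\sigma(x(t),u(t))\,dw, \tag{1}$$

where $w$ is a Brownian motion and the *control* $u(t)$ takes its values in a compact set $U$. Let $O$ be a bounded open set with $\mathcal C^2$ boundary, $\theta$ the exit time from $\bar O$, and $0<\gamma<1$. The *value function* is

$$V(x)=\sup_{u(\cdot)}E_{x,u(\cdot)}\Big[\int_0^\theta\gamma^t r(x(t),u(t))\,dt+\gamma^\theta R(x(\theta))\Big].$$

We take $f,\sigma,r$ bounded, continuous, and Lipschitz in $x$ uniformly in $u$, and $R$ continuous on $\partial O$. As in [MB97], the matrix $a=\sigma\sigma'$ satisfies $a\ge cI$ for some $c>0$ and is diagonally dominant:

$$a_{ii}\ge\sum_{j\ne i}|a_{ij}|\qquad(i=1,\dots,d). \tag{2}$$

The proof in [MB97] compares the learned values with the solution of an exact Finite-Difference (FD) scheme, and then invokes Kushner's theorem to compare that solution with $V$. We compare the learned values with $V$ directly. Because of the discount, $V+\varepsilon$ and $V-\varepsilon$ satisfy *strict* Bellman inequalities, and these survive both discretization and small errors in the model.

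*Section 2* describes the scheme for an arbitrary approximate model. *Section 3* states the main theorem of [MB97], with the two corrections that it needs. The proof is in *appendix A*. *Appendix B*, which the proof does not use, gives counterexamples to the uncorrected statement.

## 2 The Finite Difference scheme for an approximate model

Put $\lambda=\ln(1/\gamma)>0$ and

$$L^u\phi=f\cdot\phi_x+\tfrac12\operatorname{tr}(a\,\phi_{xx})-\lambda\phi,\qquad H[\phi]=\max_{u\in U}\,[L^u\phi+r(\cdot,u)].$$

We start from the same classical fact as [MB97]. It involves neither grids nor learning.

**Theorem 1 (Hamilton-Jacobi-Bellman)** *The function $V$ belongs to $\mathcal C^2(O)\cap\mathcal C(\bar O)$, with $H[V]=0$ in $O$ and $V=R$ on $\partial O$.*

The existence of such a solution is the Evans-Krylov theorem, in the form given in [Saf88]. The verification theorem [FS93] identifies the solution with $V$.

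For a step $\delta>0$, let $\Sigma^\delta=\delta\mathbb Z^d\cap O$. The *neighbours* of $\xi$ are the points $\xi\pm\delta e_i$ and $\xi\pm\delta e_i\pm\delta e_j$ with $i\neq j$. The *frontier* $\partial\Sigma^\delta$ consists of the neighbours of points of $\Sigma^\delta$ that lie outside $O$. Diagonal neighbours are included because the scheme reads their values. The finite sets $U^\delta\subset U$ increase as $\delta\downarrow0$ and have dense union.

A *model* assigns to each $(\xi,u)\in\Sigma^\delta\times U^\delta$ a vector $\tilde f$, a symmetric matrix $\tilde a$ satisfying (2), and a number $\tilde r$. It is *$\eta$-accurate* if these always lie within $\eta$ of $f(\xi,u)$, $a(\xi,u)$ and $r(\xi,u)$. Kushner's formulas [Kus90] associate with a model the quantities

$$Q=\sum_i\Big[\delta|\tilde f_i|+\tilde a_{ii}-\tfrac12\sum_{j\ne i}|\tilde a_{ij}|\Big],\qquad\tilde\tau=\frac{\delta^2}{Q},$$

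and the transition weights from $\xi$:

$$
\begin{aligned}
\tilde p(\xi\pm\delta e_i)&=\frac1{2Q}\Big[2\delta\tilde f_i^{\pm}+\tilde a_{ii}-\sum_{j\ne i}|\tilde a_{ij}|\Big],\\
\tilde p(\xi\pm\delta(e_i+e_j))&=\frac{\tilde a_{ij}^+}{2Q},\qquad
\tilde p(\xi\pm\delta(e_i-e_j))=\frac{\tilde a_{ij}^-}{2Q}\qquad(i<j).
\end{aligned}\tag{3}
$$

Here $s^\pm=\max(\pm s,0)$. The weights are nonnegative and sum to 1. Define

$$T^uW(\xi)=\gamma^{\tilde\tau}\sum_\zeta\tilde p(\zeta)W(\zeta)+\tilde\tau\tilde r,\qquad TW=\max_{u\in U^\delta}T^uW.$$

The initial values $V_0^\delta$ are arbitrary. At stage $n$, any set of states may be updated, and the others keep their values. A state $\xi\in\Sigma^\delta$ is updated with the operator $T_n$ of the current model:

$$V_{n+1}^\delta(\xi)=T_nV_n^\delta(\xi). \tag{4}$$

An update that is undefined (no data yet, or $Q=0$) is skipped. A state $\xi\in\partial\Sigma^\delta$ is updated with a nearby exit point $z\in\partial O$:

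$$V_{n+1}^\delta(\xi)=R(z),\qquad|z-\xi|\le k_3\delta, \tag{5}$$

where $k_3$ is a fixed constant.

**Remark 1** *In [MB97], $\xi$ is the frontier state closest to $z$. This is a case of (5). For small $\delta$, the inner and outer tangent balls of radius $\sqrt d\,\delta$ at $z$ each contain a lattice point, and a shortest lattice path between these points meets the frontier.*

**Theorem 2 (Convergence with an approximate model)** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. Suppose that $\delta\le\eta$ and that the models are $\eta$-accurate from some stage on. Suppose that every state of $\Sigma^\delta$ is updated infinitely often, and every frontier state at least once. Then $\max_{\Sigma^\delta}|V_n^\delta-V|\le\varepsilon$ for all large $n$.*

## 3 The learning algorithm

For each pair $(\xi,u)$, the learner observes the dynamics (1) under the constant control $u$ on successive, non-overlapping intervals $[t_k,t_k+\tau_k]$. Write $x_k=x(t_k)$ and $D_k=x(t_k+\tau_k)-x_k$. For fixed positive constants $k_N,k_1,k_2$, we require

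$$|x_k-\xi|\le k_N\delta,\qquad k_1\delta\le\tau_k\le k_2\delta.$$

After $m$ samples, the estimates of [MB97] are

$$
\tilde f=\frac1m\sum_{k=1}^m\frac{D_k}{\tau_k},\qquad
\tilde a=\frac1m\sum_{k=1}^m\frac{(D_k-\tau_k\tilde f)(D_k-\tau_k\tilde f)'}{\tau_k},\qquad
\tilde r=\frac1m\sum_{k=1}^m r(x_k,u). \tag{6}
$$

Read literally, the convergence statement of [MB97] is false. We correct it on two points, in both cases by supplying what its proof uses.

**(i) Samples are not selected by their outcome.** Each $t_k$ is a stopping time, $\tau_k$ is chosen at time $t_k$, and the increment is recorded wherever the path goes. Exploration may otherwise depend on the past in any way. The text of [MB97] also asks the whole sample path to stay in a set of diameter $k_N\delta$, although its proof uses the moments of unrestricted increments. That requirement forces $\tilde a=O(\delta)$ and destroys convergence (see B.1).

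**(ii) The weights are probabilities.** If an axial weight in (3) would be negative, we apply

$$\tilde a_{ii}\leftarrow\max\Big(\tilde a_{ii},\sum_{j\ne i}|\tilde a_{ij}|\Big). \tag{7}$$

This changes nothing when the weights of [MB97] are nonnegative. If (2) is strict on $\bar O\times U$, then by A.1 the rule is eventually inactive for small $\delta$, and it may be omitted. If (2) holds with equality, omitting it can make the values unbounded (see B.2).

**Theorem 3 (Convergence of the algorithm)** *Let the model be learned by (6) and (7). Suppose that, almost surely, every pair in $\Sigma^\delta\times U^\delta$ is sampled infinitely often, every state of $\Sigma^\delta$ is updated infinitely often by (4), and every frontier state is updated at least once by (5). Then for every $\varepsilon>0$ there is $\Delta>0$ such that, for each $\delta\le\Delta$, with probability 1,*

$$\exists N\ \ \forall n\ge N,\qquad\sup_{\xi\in\Sigma^\delta}|V_n^\delta(\xi)-V(\xi)|\le\varepsilon.$$

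The threshold $\Delta$ is deterministic and does not depend on the exploration or on the order of the updates. The lower bound on $f$ assumed in [MB97] is not needed.

**Remark 2** *One can also keep the samples confined, and give up the bounds on $\tau_k$ instead. End each sample at a stopping time, no later than its exit from $\bar O\cap\{|x-\xi|\le k_N\delta\}$, and suppose that $S_m=\sum_{k\le m}\tau_k\to\infty$ almost surely. Theorem 3 then holds with $\tilde f=\sum_{k\le m}D_k/S_m$ and $\tilde a=\sum_{k\le m}D_kD_k'/S_m$. This variant covers systems that cannot be observed beyond $\partial O$.*

## 4 Conclusion

The convergence of the algorithm follows from a law of large numbers, one Taylor expansion and a comparison argument. The proof in [MB97] needs Kushner's convergence theorem, model errors of order $\delta$ for $f$ and $\delta^2$ for $a$, and perturbation bounds for the times, discounts and probabilities. None of these is needed here. Convergence of the exact scheme is instead a consequence of Theorem 2, obtained by taking the true model. We also avoid the contraction factor $1-k\delta$ in equation (18) of [MB97], which is not available, since ellipticity makes $\tilde\tau$ of order $\delta^2$.

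The closest later results are the general theorems of [Mun98] and [Mun00]. They too pass through an exact scheme whose convergence is established separately. The relation between the observation time and the grid is discussed in [Par96]. Convergence results for Q-learning with diffusions appear in [BK22] and [BKPY26].

The tools used here are classical. The moment identities (10) are Kushner's local consistency [Kus90]. Deducing convergence from monotonicity and consistency is the principle of [BS91], whose limiting argument is unnecessary when one can compare with a smooth solution. Boundary barriers such as $\psi$ below are standard for Bellman equations (see [Kry05, section 8] and [PRR17]). The last step is the usual argument for asynchronous contractions [BT89]. The contribution of this paper is to apply these tools directly to the learned operators, and to identify the two corrections.

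## A Appendix: proof of the convergence

Constants written $C$ or hidden in $O(\cdot)$ do not depend on $\delta\le1$, $\xi$, $u$, the sample or the stage.

### A.1 Accuracy of the learned model

We show that, for each fixed $\delta$,

$$\text{almost surely, the model is }C\sqrt\delta\text{-accurate from some stage on.} \tag{8}$$

There are finitely many pairs $(\xi,u)$, so it suffices to treat one. Let $E_k$ be the conditional expectation given the past at time $t_k$, and let $D(t)=x(t)-x_k$ during the $k$-th sample. Itô's formula gives, with integrals over that sample,

$$
\begin{aligned}
D_k&=\int f\,dt+\int\sigma\,dw,\\
D_kD_k'&=\int(a+Df'+fD')\,dt+\int\big[D(\sigma\,dw)'+(\sigma\,dw)D'\big].
\end{aligned}\tag{9}
$$

Since $f$ and $\sigma$ are bounded, the Burkholder-Davis-Gundy inequality gives $E_k\sup_t|D(t)|^4\le C\delta^2$. Hence $E_k\sup_t|x(t)-\xi|\le C\sqrt\delta$. As $f$ and $a$ are Lipschitz and $\tau_k$ is known at time $t_k$, (9) yields

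$$E_k\frac{D_k}{\tau_k}=f(\xi,u)+O(\sqrt\delta),\qquad E_k\frac{D_kD_k'}{\tau_k}=a(\xi,u)+O(\sqrt\delta),\qquad E_kD_k=O(\delta).$$

The strong law for martingale differences says that $\frac1m\sum_{k\le m}(X_k-E_kX_k)\to0$ almost surely, provided that $X_k$ is known at time $t_{k+1}$ and $\sup_kE|X_k|^2<\infty$. It applies to the three sequences above. Their empirical means, denoted by bars, therefore satisfy the same three estimates for all large $m$. This settles $\tilde f$, and expanding (6) gives

$$\tilde a=\overline{DD'/\tau}-\bar D\tilde f'-\tilde f\bar D'+\bar\tau\tilde f\tilde f'=a(\xi,u)+O(\sqrt\delta).$$

The map (7) is Lipschitz and fixes $a(\xi,u)$, so it preserves this estimate. Finally, $\tilde r=r(\xi,u)+O(\delta)$. This proves (8).

### A.2 Effect of one update on a smooth function

**Lemma** *Let $K\subset\bar O$ be compact and let $\phi$ be $\mathcal C^2$ in a neighbourhood of $K$. If $H[\phi]<0$ on $K$, there is $\eta>0$ such that $T\phi\le\phi$ on $K\cap\Sigma^\delta$, for every $\delta\le\eta$ and every $\eta$-accurate model. If $H[\phi]>0$ on $K$, the same holds with $T\phi\ge\phi$.*

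*Proof.* Diagonal dominance gives $Q\ge\frac12\operatorname{tr}\tilde a$. For small $\eta$, ellipticity and boundedness then give $c_1\delta^2\le\tilde\tau\le c_2\delta^2$, with constants $c_1,c_2>0$. From (3),

$$
\sum_\zeta\tilde p(\zeta)(\zeta-\xi)=\tilde\tau\tilde f,\qquad
\sum_\zeta\tilde p(\zeta)(\zeta-\xi)(\zeta-\xi)'=\tilde\tau\big(\tilde a+\delta\operatorname{diag}|\tilde f_i|\big). \tag{10}
$$

Expand $\phi$ to second order at $\xi\in K\cap\Sigma^\delta$. The remainder is $o(\delta^2)=o(\tilde\tau)$, uniformly on $K$. Using (10) and $\gamma^{\tilde\tau}=1-\lambda\tilde\tau+O(\tilde\tau^2)$, we obtain

$$\frac{T^u\phi(\xi)-\phi(\xi)}{\tilde\tau}=L^u\phi(\xi)+r(\xi,u)+o(1)\qquad(\eta\to0),$$

uniformly in $\xi$, $u$, $\delta\le\eta$ and the model.

If $H[\phi]<0$ on $K$, then for small $\eta$ the right side is negative for every $u$. If $H[\phi]>0$ on $K$, then for small $\eta$ it is positive at each $\xi$ for some $u\in U^\delta$. Indeed, $L^u\phi+r$ is uniformly continuous on $K\times U$, and $\sup_{u\in U}\operatorname{dist}(u,U^\delta)\to0$ by compactness. ∎

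### A.3 Two enclosing functions

Fix $\varepsilon>0$. By Theorem 1,

$$H[V\pm4\varepsilon]=\mp4\lambda\varepsilon\quad\text{in }O.$$

The lemma thus applies to $V\pm4\varepsilon$ on compact subsets of $O$. Near $\partial O$, where the derivatives of $V$ may be unbounded, we replace these functions by barriers.

Take $\rho\in\mathcal C^2(\mathbb R^d)$ with $\rho>0$ in $O$, and with $\rho=0$ and $\rho_x\ne0$ on $\partial O$. Choose $b>0$ such that $|\rho_x|\ge b$ on $\bar O\cap\{\rho\le b\}$. The function $\psi=1-e^{-\kappa\rho}$ vanishes on $\partial O$ and satisfies, with $C$ independent of $\kappa$,

$$L^u\psi\le\kappa e^{-\kappa\rho}\big(C-\tfrac c2\kappa|\rho_x|^2\big)-\lambda\psi\quad\text{on }\bar O.$$

Where $\rho\le b$, the bracket is negative for large $\kappa$. Where $\rho\ge b$, the right side tends uniformly to $-\lambda$. So we may fix $\kappa$ such that $L^u\psi<0$ on the compact set $\bar O\times U$.

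Take a polynomial $g$ with $|g-V|\le\varepsilon$ on $\bar O$, and set

$$B^\pm=g\pm(2\varepsilon+M\psi),$$

with $M$ so large that $H[B^+]<0<H[B^-]$ on $\bar O$. On $\partial O$ we have

$$\varepsilon\le\pm(B^\pm-R)\le3\varepsilon. \tag{11}$$

Define $\Phi^\pm=B^\pm$ outside $O$, and in $O$ put

$$\Phi^+=\min(V+4\varepsilon,B^+),\qquad\Phi^-=\max(V-4\varepsilon,B^-).$$

We claim that, for small $\eta$, every $\delta\le\eta$ and every $\eta$-accurate model,

$$T\Phi^+\le\Phi^+\quad\text{and}\quad T\Phi^-\ge\Phi^-\qquad\text{on }\Sigma^\delta. \tag{12}$$

By (11), the compact set $K=\{x\in\bar O:V+4\varepsilon\le B^+\}$ does not meet $\partial O$. For small $\delta$, the neighbours of its grid points therefore lie in $O$. Apply the lemma to $V+4\varepsilon$ on $K$ and to $B^+$ on $\bar O$.

Given $\xi\in\Sigma^\delta$, let $\phi=V+4\varepsilon$ if $\xi\in K$, and $\phi=B^+$ otherwise. Then $\Phi^+\le\phi$ at the neighbours of $\xi$, and $\Phi^+(\xi)=\phi(\xi)$. Since the weights are nonnegative,

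$$T\Phi^+(\xi)\le T\phi(\xi)\le\phi(\xi)=\Phi^+(\xi).$$

The argument for $\Phi^-$ is the same with the inequalities reversed, using $K=\{x\in\bar O:V-4\varepsilon\ge B^-\}$.

### A.4 Convergence of the values

*Proof of Theorem 2.* Take $\eta$ as in (12). Decrease it so that $|B^\pm(\xi)-B^\pm(z)|\le\varepsilon$ whenever $z\in\partial O$ and $|\xi-z|\le k_3\eta$. By (11), every value assigned by (5) then lies between $\Phi^-(\xi)$ and $\Phi^+(\xi)$.

Consider the stages after which all models are $\eta$-accurate and all frontier states have been updated. Let $\beta_n$ be the smallest nonnegative number such that

$$\Phi^--\beta_n\le V_n^\delta\le\Phi^++\beta_n\quad\text{on }\Sigma^\delta\cup\partial\Sigma^\delta.$$

Every discount $\gamma^{\tilde\tau}$ is at most $q=\gamma^{c_1\delta^2}<1$. Applying $T_n$ and using (12), we get

$$\Phi^--q\beta_n\le T_nV_n^\delta\le\Phi^++q\beta_n\quad\text{on }\Sigma^\delta.$$

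So $\beta_n$ never increases, and $\beta_{n'}\le q\beta_n$ once every state of $\Sigma^\delta$ has been updated between stages $n$ and $n'$. Hence $\beta_n\to0$. Since $\Phi^+\le V+4\varepsilon$ and $\Phi^-\ge V-4\varepsilon$ in $O$,

$$\max_{\Sigma^\delta}|V_n^\delta-V|\le4\varepsilon+\beta_n\le5\varepsilon$$

for all large $n$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

*Proof of Theorem 3.* Take $\eta$ from Theorem 2, and choose $\Delta\le\min(1,\eta)$ with $C\sqrt\Delta\le\eta$. By (8), for each $\delta\le\Delta$, Theorem 2 applies to almost every run. ∎

*Proof of Remark 2.* Sum (9) over the first $m$ samples. The $dt$-integrands are now within $C\delta$ of $f(\xi,u)$ and $a(\xi,u)$ along every path. Each entry of the summed stochastic integrals is a continuous local martingale, with quadratic variation at most $CS_m$ at the end of sample $m$. Almost surely, such a martingale either converges or is negligible compared with its quadratic variation, so it is $o(S_m)$. The model is therefore eventually $C\delta$-accurate, and Theorem 2 applies. ∎

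## B Appendix: necessity of the corrections

### B.1 Samples selected by confinement

Fix any $k_N,k_1,k_2$. Take $O=(-1,1)$, a single control, $f=1$, a constant $\sigma$, $r=0$, $R=1$ and $V_0^\delta=0$. Retain only the samples whose path stays in an interval of length $k_N\delta$ centred at $\xi$. Repeated trials from $\xi$ provide infinitely many of them.

Since $|D_k|\le k_N\delta$, (6) gives

$$|\tilde f|\le k_N/k_1,\qquad\tilde a\le k_N^2(1+k_2/k_1)^2\,\delta/k_1.$$

Hence $\tilde\tau\ge\mu\delta$, with $\mu>0$ independent of $\sigma$ and $\delta$. By induction on the updates, $V_n^\delta(\xi)\le\gamma^{\mu(1-|\xi|)}$ at every state. In particular, $V_n^\delta(0)\le\gamma^\mu$ for all $n$ and $\delta$.

On the other hand, Itô's formula for $x^2$ gives $(\sigma^2-2)E_0\theta\le1$. If $\sigma^2>2+1/\mu$, Jensen's inequality yields

$$V(0)=E_0\gamma^\theta\ge\gamma^{1/(\sigma^2-2)}>\gamma^\mu.$$

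The error at $0$ is thus bounded below, uniformly in $n$ and $\delta$.

### B.2 Negative weights

Now sample as in section 3, but omit (7). Take the unit disc, a single control, $r=R=0$, and

$$dx_1=dt+dw_1,\qquad dx_2=(2+\sin x_2)\,dt+dw_1+dw_2.$$

Then $a_{11}=a_{12}=1$ and $a_{22}=2$, so $a$ is positive definite and satisfies (2). Start every sample at $\xi$, with duration $h=20\delta$. The samples are independent and identically distributed. Almost surely, $\tilde f_1\to1$, $\tilde f_2$ has a limit in $[1,3]$, $\tilde a_{11}\to1$, $\tilde a_{22}\to2+O(\sqrt\delta)$, and

$$\tilde a_{12}\to1+\frac1h\int_0^hE[w_1(t)\sin x_2(t)]\,dt=1+10\,\delta\cos\xi_2+O(\delta^{3/2}).$$

The last equality uses $\sin x_2(t)=\sin\xi_2+(w_1+w_2)(t)\cos\xi_2+O(t)$ in $L^2$.

Fix a small $\delta$. Since $\cos\xi_2>0.54$, there is a stage $n_0$ such that, with probability at least $1/2$, the following hold at all states and at all later stages:

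- the weights at $\xi\pm\delta e_1$ are negative;
- the weights at $\xi\pm\delta e_2$ and $\xi\pm\delta(e_1+e_2)$ are positive, and the remaining ones vanish;
- $1\le Q\le\tilde a_{22}-\delta\le3$.

We work on this event. Let $P_n$ be the matrix $(\gamma^{\tilde\tau}\tilde p)$ restricted to $\Sigma^\delta$, and $|P_n|$ its entrywise absolute value. For $s(\xi)=(-1)^{\xi_2/\delta}$, the signs above give $P_n(sv)=-s\,|P_n|v$ for every $v$.

Write $\xi=\delta(i,i+j)$ and $\ell=\lfloor1/(3\delta)\rfloor$. Let $\chi(\xi)=\cos\frac{\pi i}{2\ell}\cos\frac{\pi j}{2\ell}$ for $|i|,|j|\le\ell$, and $\chi=0$ elsewhere. Its support lies in $O$. Where $\chi(\xi)>0$, the sum of $\chi$ over either pair $\xi\pm\delta e_2$ or $\xi\pm\delta(e_1+e_2)$ equals $2\cos(\frac\pi{2\ell})\chi(\xi)$. Therefore

$$|P_n|\chi\ \ge\ \gamma^{\tilde\tau}\,\frac{\tilde a_{22}}Q\cos\Big(\frac\pi{2\ell}\Big)\chi\ \ge\ \big(1-O(\delta^2)\big)\Big(1+\frac\delta3\Big)\chi\ \ge\ \Big(1+\frac\delta4\Big)\chi.$$

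Begin synchronous updates at stage $n_0$, in two runs that share their data and whose initial values differ by $s\chi$. After $m$ updates, their values at the origin differ by at least $(1+\delta/4)^m$. So at least one of the two runs is unbounded with positive probability.
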